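# Consistent Clustering with Small Groups for Group-wise Linear Regression on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The join-two-together (JTT) method of Ohishi and Oda clusters $m$ linear regressions attached to the vertices of a graph. It requires every group to have at least $p$ observations, where $p$ is the number of explanatory variables, and its authors left the treatment of small groups open. We give a solution for planar graphs with random explanatory variables and large clusters. Suppose that the data are sub-Gaussian, the error variance is common to all groups, and the explanatory variables have a well-conditioned second-moment matrix that is constant on each cluster. Suppose also that, relative to the gap between adjacent clusters, the noise is bounded and the coefficients are polynomially bounded. Given these bounds, a polynomial-time procedure recovers all clusters exactly, with high probability, from $\mathrm{polylog}(mp)$ observations per group, provided that every cluster contains at least $p^3\,\mathrm{polylog}(mp)$ groups. The number and shapes of the clusters are unrestricted, and non-adjacent clusters may have arbitrarily close coefficients. We also show that the group size must grow logarithmically with the number of clusters, and that for groups this small the cluster size must be at least nearly linear in $p$.

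## 1. Introduction

Consider $m$ groups, the $j$th of which provides an $n_j$-dimensional response vector $\boldsymbol y_j$ and an $n_j\times p$ matrix $X_j$ of explanatory variables, related by

$$
\boldsymbol y_j=X_j\beta_j+\boldsymbol w_j\qquad(j\in V=\{1,\dots,m\}),\tag{1}
$$

where $\boldsymbol w_j$ is an error vector. The groups are the vertices of a graph $G=(V,E)$. In the leading example they are regions and $E$ records shared borders, so that $G$ is planar. The clustering problem is to find the edges $(k,\ell)$ on which $\beta_k=\beta_\ell$.

Network Lasso (Hallac et al., 2015) treats this problem by penalizing differences along edges. Ohishi and Oda (2025) proposed the simpler JTT method, which joins the two ends of an edge when doing so does not increase a generalized $C_p$ criterion, and proved that it is consistent in high dimensions. Their method requires $n_j\ge p$ for all $j$. If $n_k+n_\ell\le p$, a joined model generically fits both groups perfectly, whatever their coefficients are. In their housing example, Ohishi and Oda merge the small groups before the analysis, and they close by asking for a method that can cope with such groups.

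Small groups have to share data, but deciding which groups should share is the clustering problem itself. Fusion penalties can be used with small groups (Li and Sang, 2019; Jung and Tran, 2019), although their guarantees need conditions linking the true partition to the graph and the design. Recovery conditions for network Lasso are given by Yagishita and Gotoh (2020), and partition recovery for scalar signals is studied by Yu et al. (2021). The closest results for small groups ignore the graph and regard the groups as batches from a mixture of regressions. With $K$ balanced components, Kong et al. (2020a) use about $pK^2$ observations to estimate a subspace, together with some groups of size about $\sqrt K$. Other trade-offs and weaker assumptions appear in Kong et al. (2020b), Das et al. (2023), Jain et al. (2024) and Diakonikolas et al. (2025). In all of these results, either the size of some groups or the number of groups per cluster grows at least polynomially with $K$.

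Applying a mixture method locally does not remove this dependence. If the clusters are thin winding stripes in a square lattice, an $r\times r$ window contains about $r$ clusters with about $r$ groups each, for every $r$. Without a graph, such proportions appear to be computationally difficult. For Gaussian mixtures with at least as many clusters as points per cluster, Even et al. (2024) give low-degree evidence that polynomial-time methods need a squared separation of about $\sqrt p$ in high dimensions; see also Carpentier and Verzelen (2026). The analogous requirement in (1), at a bounded signal-to-noise ratio, would be about $\sqrt p$ observations per group.

The present paper shows that planar graphs with large clusters have no such barrier. For sub-Gaussian random designs and a common error variance, as specified in Section 2, we construct a polynomial-time procedure that needs only polylogarithmically many observations per group when the noise and the coefficients are suitably bounded. The clusters must contain about $p^3$ groups each, but this requirement depends on their number only through logarithms. No genericity or linear independence of the coefficient vectors is assumed.

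The proof uses planarity twice. The graph can be cut into pieces of about $r^2$ groups that meet only about $r$ clusters each. Moreover, because clusters cannot cross, many pieces meet the same few clusters. Matching such pieces through their second moments lets us halve the dimension of the problem locally, and we repeat this until most groups can estimate their own coefficients. The common error variance then reveals which groups remain to be treated.

Section 2 states the assumptions. Section 3 gives the consistency theorem, lower bounds and the procedure. Section 4 concludes, and all proofs are in the Appendix.

## 2. Preliminaries

Let $E_\ast=\{(k,\ell)\in E\mid\beta_k=\beta_\ell\}$. The true clusters are the connected components of $(V,E_\ast)$. Let $s$ be a lower bound on the number of groups in a cluster, and let $n_0=\min_jn_j$. We write one observation of group $j$ as $y=x'\beta_j+w$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. We use three assumptions.

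**Assumption A1.** The graph $G$ is planar.

**Assumption A2.** All observations are independent. In each, $w$ is independent of $x$, has mean zero, and has the same variance $\sigma^2$. In group $j$ we have $\mathrm E[xx']=\Sigma_j$, where $\Sigma_j$ is constant on each cluster. For a constant $\kappa\ge2$ and all unit vectors $u$,

$$
\kappa^{-1}I_p\preceq\Sigma_j\preceq I_p,\qquad \|u'x\|_{\psi_2}\le\kappa,\qquad\|w\|_{\psi_2}\le\kappa\sigma .
$$

**Assumption A3.** For numbers $R\ge\Delta>0$ and $\omega\ge1$,

$$
\max_j\|\beta_j\|\le R,\qquad \|\beta_k-\beta_\ell\|\ge\Delta\quad((k,\ell)\in E\setminus E_\ast),\qquad 1+\sigma^2/\Delta^2\le\omega .
$$

Assumption A1 places no bound on the degrees. Assumption A2 allows an intercept, and the matrices $\Sigma_j$ are unknown and may differ between clusters. Assumption A3 separates only adjacent clusters. The procedure is given $\kappa,R,\Delta$ and $\omega$, but neither $\sigma$ nor the number of clusters. Put

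$$
J=1+\log(R/\Delta),\qquad L=\log(3mpJ).
$$

The letters $c$ and $C$ denote positive constants that may change between occurrences. Running time counts arithmetic operations and symmetric eigendecompositions.

We repeatedly use a standard device (see Hsu and Sabato, 2016). Suppose that an estimator has root mean square error at most $\varepsilon/6$ in some norm. Compute $q$ independent versions and select one that lies within $2\varepsilon/3$ of more than half of them. By the inequalities of Markov and Hoeffding, with probability at least $1-\exp(-q/8)$ such a version exists and its error is at most $\varepsilon$. We call this *amplification*, and always take $q$ to be a large constant times $L$.

## 3. Main results

### 3.1 Consistency

Let $\hat E$ be the edge set returned by Procedure 2 of Section 3.3. Our main result is the following theorem (proved in Appendix A.4).

**Theorem 1.** *Suppose that Assumptions A1–A3 hold. There is a constant $C$, depending only on $\kappa$, such that for any chosen $\nu\ge1$, if*

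$$
n_0\ge C\nu\,\omega^2JL^{14},\qquad s\ge CL^{11}\Big(1+\frac p\nu\Big)\Big(1+\frac p{\nu^2}\Big)^2,\tag{2}
$$

*then $\mathrm P(\hat E=E_\ast)\ge1-1/m$. The running time is polynomial in $m$, $p$ and $n_0$.*

Suppose that $\omega$ is bounded and $R/\Delta$ is at most polynomial in $mp$. With $\nu=1$, Theorem 1 requires polylogarithmic groups and clusters of $p^3$ groups, up to logarithmic factors. With $\nu=\sqrt p$, it requires about $\sqrt p$ groups of about $\sqrt p$ observations each. A cluster then holds only about $p$ observations, the number needed for least squares even when the cluster is known. On the event $\hat E=E_\ast$, cluster-wise least squares after selection coincides with the estimator that knows the true clusters.

Theorem 1 complements the results of Ohishi and Oda (2025), which allow fixed designs, arbitrary graphs and clusters consisting of one large group. For small groups, conditions of the form (2) cannot be avoided, as the next theorem shows (proved in Appendix A.5).

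**Theorem 2.** *Let $G$ be a path with $m\ge3s+1$ vertices, and let $n_j=n_0$, $x\sim N_p(0,I_p)$ and $w\sim N(0,1)$. Consider all coefficients that satisfy Assumption A3 with $\Delta=1/2$, $R=2$ and $\omega=5$, and whose clusters have at least $s$ groups. Let $P_\ast$ be the supremum, over all procedures, of the worst-case probability of recovering $E_\ast$.*

1. *There is $c>0$ such that $P_\ast\to0$ if $m/s\to\infty$ and $n_0\le c\log(m/s)$.*
2. *If $sn_0^2/p\to0$, then $\limsup P_\ast\le1/2$.*

### 3.2 Estimation for most groups

The main step concerns a problem without regression structure. Let $H$ be a planar graph on a vertex set $U$ with $|U|\le m$. Each $j\in U$ carries an unknown $\theta_j\in\mathbb R^p$ with $\|\theta_j\|\le1$. A *reading* of precision $\delta$ at $j$ is a random vector $z$ with mean $\theta_j$ such that

$$
\big(\mathrm E|u'(z-\theta_j)|^q\big)^{1/q}\le\frac{q}{2\sqrt\delta}\qquad(\|u\|=1,\ q\ge2).\tag{3}
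$$

All readings are independent. We suppose that there are unknown disjoint connected sets $U_1,\dots,U_K\subseteq U$ with

$$
|U_a|\ge s,\qquad\sum_a|U_a|\ge|U|/4,\qquad\theta_j=\xi_a\quad(j\in U_a).\tag{4}
$$

The vertices of these sets are called *good*. Nothing further is assumed about the other vertices.

We need two geometric lemmas (proved in Appendices A.1 and A.2). The first is a variant of the divisions of Frederickson (1987), obtained from a spanning tree built as in Kolman (2025). The second uses the sampling argument of Clarkson and Shor (1989).

**Lemma 1.** *Let $r_1$ be a power of two, and consider a connected planar graph with $h\ge r_1^2$ vertices and maximum degree at most three. In polynomial time one can construct successively finer partitions of its vertices, one for each $r=r_1,r_1/2,\dots,1$, with the following properties. At level $r$, each part is connected and has between $r^2$ and $3r^2$ vertices, and at most $Ch/r$ edges join different parts.*

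We call these parts *pieces*.

**Lemma 2.** *Let $U_1,\dots,U_K$ be disjoint connected sets in a planar graph. Let $\mathcal B$ be another family of disjoint connected sets, each meeting at least one and at most $k$ of the $U_a$, where $k\ge2$. Then $\mathcal B$ can be divided into at most $K$ classes so that the members of any one class together meet at most $19k$ of the $U_a$.*

For a piece $B$, define

$$
S_B=\frac1{|B|}\sum_{j\in B}\theta_j\theta_j',\qquad \hat S_B=\frac1{|B|}\sum_{j\in B}z_j\tilde z_j',
$$

where $z_j$ and $\tilde z_j$ are two readings. The unbiased estimator $\hat S_B$ is of the type used by Kong et al. (2020a).

The idea of the procedure is as follows. If two pieces $A$ and $B$ are spread over the same $r$ clusters, then $\operatorname{tr}(S_AS_B)$ is at least of order $1/r$. This quantity is a sum of squares, so no arrangement of the $\xi_a$ can cancel it. In dimension $d$, the dimension-dependent part of its estimation error is about $d/(\delta^2r^2)$. For polylogarithmic $\delta$, we can therefore match pieces at a scale $r$ somewhat below $d$. The matched pieces supply enough data to reduce the dimension to about $r$.

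**Procedure 1.** Fix an accuracy $\varepsilon\in(0,1)$ and a small constant $c_0=c_0(\varepsilon)$. Let $r_1$ be the least of $1,2,4,\dots$ that is at least $p/\nu^2$, and put

$$
\gamma=c_0/L,\qquad N=\lceil\gamma^{-10}(1+p/\nu)\rceil,\qquad T=\lceil\log_2(6m)\rceil+1 .
$$

1. Embed $H$ in the plane. Replace each vertex of degree $k\ge1$ by a path of $k$ vertices, attaching its edges in their cyclic order. One vertex of the path represents the original, and the others have $\theta_j=0$ and zero readings. The new graph is planar, has maximum degree at most three, and has at most $6|U|$ vertices. Discard components with fewer than $r_1^2$ vertices, setting $\hat\theta_j=0$ there, and apply Lemma 1 to the others.

2. For $r=r_1,r_1/2,\dots,1$, put $\tau=\gamma^4/r$ and assign a subspace to each piece $A$ as follows. Let $Q$ be the orthogonal projection onto the subspace of the parent piece, with $Q=I_p$ at the first level. Let $\mathcal N$ be the set of all pieces of level $r$. Repeat (a) and (b) $T$ times.

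   (a) Estimate
   $$D=\frac{1}{\max(|\mathcal N|,N)}\sum_{B\in\mathcal N}QS_BQ .$$
   Remove from the range of $Q$ the eigenvectors of the estimate whose eigenvalues exceed $2\tau$.

   (b) With the updated $Q$, estimate $g(B)=\operatorname{tr}(QS_AQS_B)$ for each $B\in\mathcal N$. Delete $B$ from $\mathcal N$ if the estimate is at most $7\tau$.

   The subspace of $A$ is the span of all the removed eigenvectors.

3. Let $P_j$ be the projection onto the subspace of the last piece containing $j$. Obtain $\hat\theta_j$ by amplifying $P_jz_j$ to accuracy $\varepsilon/2$.

The estimates in step 2 replace each $S_B$ by $\hat S_B$ and are amplified to accuracy $\tau$. The estimate in (a) is symmetrized, and in (b) separate readings are used for $A$ and $B$. Each execution of (a) or (b), and step 3, uses new readings, which all pieces $A$ share. Fitting a subspace and then discarding half of the remaining objects is a device familiar from bicriteria approximation (Feldman et al., 2007).

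The procedure has the following guarantee (proved in Appendix A.3).

**Theorem 3.** *For any $\varepsilon\in(0,1)$ and $\lambda\ge1$ there is a constant $C$ with the following property. Suppose that $H$ is planar, (3) and (4) hold, $\delta\ge C\nu L^9$, and $s$ satisfies the second inequality in (2). Then Procedure 1 runs in polynomial time and uses at most $CL^3$ readings per vertex. With probability at least $1-\exp(-\lambda L)$, at least half of the good vertices satisfy $\|\hat\theta_j-\theta_j\|\le\varepsilon$.*

### 3.3 Clustering of all groups

Theorem 3 may miss entire clusters, and it estimates only bounded vectors to constant accuracy. The regression structure removes both limitations. The mean squared residual of a candidate $b$ in group $j$ is

$$
v(j,b)=\sigma^2+|\beta_j-b|_j^2,\qquad |u|_j^2=u'\Sigma_ju .
$$

A small group can estimate this for polynomially many candidates. Since $\sigma^2$ is common to all groups, it cancels when we compare groups. We can thus find the groups that have no accurate candidate and apply Procedure 1 to the planar graph they induce.

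We improve candidates by gradient steps, as Jain et al. (2024) do. To make the groups of one cluster start from the same candidate, we use the exponential shifts of Miller et al. (2013).

**Procedure 2.** Put $\alpha=1/\kappa$, $i_0=\lceil\log_2m\rceil+1$ and $\eta=c_1/L$, where $c_1$ is a small constant. Let $\delta=C\nu L^9$ be as in Theorem 3 with $\varepsilon=\alpha/8$. Start with the list $\mathcal L=\{0\}$ and the scale $\rho=R$.

While $\rho>\Delta\sqrt\alpha/10$, perform a *stage*: run $i_0(\lceil\log_{4/3}m\rceil+1)$ rounds, and then multiply $\rho^2$ by $1-\alpha/4$. A round has three steps.

1. For all $j\in V$ and $b\in\mathcal L$, let $\hat v(j,b)$ be the average of $(y-x'b)^2$ over $\lceil C\omega^2L^3\rceil$ new observations of group $j$.

2. Draw $\lceil CL\rceil$ families $(\zeta_b)_{b\in\mathcal L}$ of independent exponential variables with mean $20\eta$. For each family, let $b_j$ minimize $\hat v(j,b)/\rho^2-\zeta_b$ over $\mathcal L$.

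3. For each family and each $k\in\{1,\dots,m\}$, let $U$ consist of the $k$ groups with the largest values of $\min_b\hat v(j,b)$. Run Procedure 1 on the graph induced by $U$. A reading at $j$ is the average of $x(y-x'b_j)/(2\rho)$ over $\lceil C\omega\delta\rceil$ new observations, and all runs in the round share these observations. Add all resulting vectors $b_j+2\rho\hat\theta_j$ to $\mathcal L$.

After the last stage, perform step 1 once more, let $\hat\beta_j$ minimize $\hat v(j,b)$ over $\mathcal L$, and return

$$
\hat E=\{(k,\ell)\in E\mid\|\hat\beta_k-\hat\beta_\ell\|\le\Delta/2\}.
$$

## 4. Conclusion

Under Assumptions A1–A3, with bounded noise and polynomially bounded coefficients, the requirement of $p$ observations per group can be replaced by a polylogarithmic one in polynomial time. The price is a cluster size that is polynomial in $p$, and Theorem 2 shows that a price of this kind is unavoidable.

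The result is theoretical. We have not optimized the logarithmic factors or studied the procedure numerically. For polylogarithmic groups, the smallest sufficient cluster size lies between about $p$ and $p^3$, and we have not determined it. The proof also does not cover non-planar graphs, unequal error variances, or second-moment matrices that vary within a cluster.

## References

- Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
- Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 387–421.
- Das, A., Jain, A., Kong, W. and Sen, R. (2023). Efficient list-decodable regression using batches. *ICML*.
- Diakonikolas, I., Kane, D. M., Karmalkar, S., Liu, S. and Pittas, T. (2025). Batch list-decodable linear regression via higher moments. *ICML*.
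- Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Feldman, D., Fiat, A., Sharir, M. and Segev, D. (2007). Bi-criteria linear-time approximations for generalized k-mean/median/center. *SoCG*.
- Frederickson, G. N. (1987). Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 16, 1004–1022.
- Hallac, D., Leskovec, J. and Boyd, S. (2015). Network Lasso: Clustering and optimization in large graphs. *KDD*, 387–396.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17.
- Jain, A., Sen, R., Kong, W., Das, A. and Orlitsky, A. (2024). Linear regression using heterogeneous data batches. *NeurIPS*.
- Jung, A. and Tran, N. (2019). Localized linear regression in networked data. *IEEE Signal Process. Lett.*, 26.
- Kolman, P. (2025). Approximation of spanning tree congestion using hereditary bisection. *STACS*.
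- Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020a). Meta-learning for mixed linear regression. *ICML*.
- Kong, W., Somani, R., Kakade, S. and Oh, S. (2020b). Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.
- Li, F. and Sang, H. (2019). Spatial homogeneity pursuit of regression coefficients for large datasets. *J. Amer. Statist. Assoc.*, 114.
- Lipton, R. J. and Tarjan, R. E. (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36, 177–189.
- Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.
- Ohishi, M. and Oda, R. (2025). KOO method-based consistent clustering for group-wise linear regression with graph structure. arXiv:2509.11103.
- Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*. Birkhäuser.
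- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yagishita, S. and Gotoh, J. (2020). Pursuit of the cluster structure of network Lasso: Recovery condition and non-convex extension. arXiv:2012.07491.
- Yu, Y., Madrid Padilla, O. H. and Rinaldo, A. (2021). Optimal partition recovery in general graphs. arXiv:2110.10989.

## Appendix

### A.1 The proof of Lemma 1

By Lipton and Tarjan (1979), a planar graph with $n$ vertices has a set of at most $\sqrt{8n}$ vertices whose removal leaves components of size at most $2n/3$. Such a set can be found in linear time. Since our degrees are at most three, for $n\ge2$ we obtain components of size at most $2n/3$ by deleting at most $3\sqrt{8n}$ edges.

Apply this recursively until only single vertices remain. Call every connected graph that arises, including the original one, a *cell*. Each edge is deleted in exactly one cell. Working upwards, build a spanning tree of each cell by joining the spanning trees of its children. This gives a spanning tree $\mathcal T$ of the whole graph in which every cell spans a subtree.

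A tree of maximum degree at most three with at least $n$ vertices can be split into subtrees of sizes between $n$ and $3n$. To do so, root it at a leaf. While more than $3n$ vertices remain, detach a minimal rooted subtree with at least $n$ vertices; this subtree has at most $2n-1$ vertices. Apply this to $\mathcal T$ with $n=r_1^2$, then to each resulting subtree with $n=r_1^2/4$, and so on. At level $r$, at most $h/r^2$ edges of $\mathcal T$ have been cut.

We count the edges between different pieces according to the cell in which they were deleted. For each $i\ge0$, the cells with sizes in $\big((3/2)^ir^2,(3/2)^{i+1}r^2\big]$ are disjoint. Hence the number of edges deleted in cells larger than $r^2$ is at most

$$
\sum_{i\ge0}\frac{h}{(3/2)^ir^2}\cdot C(3/2)^{i/2}r\le Ch/r .
$$

If an edge between different pieces was deleted in a cell of size at most $r^2$, the tree path between its ends lies in that cell and contains a cut edge of $\mathcal T$. The cells containing a given tree edge are nested, with geometrically decreasing sizes. Those of size at most $r^2$ therefore account for at most $Cr$ deleted edges. Summing over the cut edges of $\mathcal T$ gives another $Ch/r$. ∎

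### A.2 The proof of Lemma 2

Define a graph $\Gamma$ on $\{1,\dots,K\}$ by joining $a\ne b$ when some member of $\mathcal B$ meets both $U_a$ and $U_b$. Fix one such member as the witness of the edge.

Let $\mathcal S\subseteq\{1,\dots,K\}$, and form $\mathcal S'$ by keeping each element of $\mathcal S$ independently with probability $1/k$. Say that an edge $ab$ inside $\mathcal S$ *survives* if $a$ and $b$ are exactly the elements of $\mathcal S'$ whose sets meet its witness. This has probability at least

$$
k^{-2}(1-1/k)^{k-2}\ge1/(3k^2).
$$

For each surviving edge $ab$, take a shortest path from $U_a$ to $U_b$ inside its witness. Its interior avoids every $U_c$ with $c\in\mathcal S'$. Distinct surviving edges have distinct witnesses, so these paths are disjoint. The surviving edges therefore form a minor of the planar graph on the vertex set $\mathcal S'$, and there are at most $3|\mathcal S'|$ of them. Taking expectations, $\Gamma$ has at most $9k|\mathcal S|$ edges inside $\mathcal S$.

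Thus every nonempty induced subgraph of $\Gamma$ has a vertex of degree at most $18k$. Removing such vertices one at a time orders $\{1,\dots,K\}$ so that each element has at most $18k$ later neighbors. Assign each $B\in\mathcal B$ to the first $a$ for which $B$ meets $U_a$. Every other set met by $B$ is indexed by a later neighbor of $a$. The class of $a$ therefore meets at most $18k+1\le19k$ sets. ∎

### A.3 The proof of Theorem 3

In this proof $C$ denotes absolute constants. We take $c_0$ small, so that in particular $L,T\le1/\gamma$. We then take the constant in the theorem large enough that

$$
\delta\ge\nu\gamma^{-9},\qquad s\ge Nr_1^2/\gamma>3r_1^2 .\tag{A.1}
$$

There are at most $CL$ levels, each with $T$ iterations, and each amplification uses $O(L)$ readings per vertex. This gives the stated number of readings and the running time.

Enlarge each $U_a$ by the path vertices added in step 1, so that it remains connected. The term *good* still refers only to original vertices. No good vertex is discarded. Let $h\le6|U|$ be the number of vertices that remain, and note that $K\le h/s$.

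**Step 1: one piece, given accurate estimates.** Fix a level $r$ and a piece $A$, and suppose that all estimates in (a) and (b) have error at most $\tau$.

The matrix $D$ is positive semidefinite with trace at most one. By Weyl's inequality, each execution of (a) removes at most $1/\tau$ directions. Hence

$$
\dim(\text{subspace of }A)\le T/\tau\le r\gamma^{-5}.\tag{A.2}
$$

After (a) we have $\|QDQ\|\le3\tau$. Since $\operatorname{tr}S_A\le1$, it follows that

$$
\sum_{B\in\mathcal N}g(B)\le3\tau\max(|\mathcal N|,N).\tag{A.3}
$$

All $g(B)$ are nonnegative, and a piece retained in (b) has $g(B)>6\tau$. So at most $\max(|\mathcal N|,N)/2$ pieces are retained. By the choice of $T$, the last iteration begins with $|\mathcal N|\le N$.

Let $Q_A$ be the final value of $Q$. Let $\pi_B(a)$ be the number of good vertices of $U_a$ in $B$, divided by $|B|$, and put

$$
g_\ast(B)=\sum_a\pi_A(a)\pi_B(a)\|Q_A\xi_a\|^4 .
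$$

The range of $Q$ only shrinks, so at every iteration

$$
g(B)=\frac1{|A||B|}\sum_{i\in A}\sum_{j\in B}(\theta_i'Q\theta_j)^2\ge g_\ast(B).
$$

A piece deleted before the last iteration therefore has $g_\ast(B)\le8\tau$. By (A.3), the values $g_\ast(B)$ of all other pieces sum to at most $3\tau N$. Consequently, for every collection $\mathcal M$ of at least $N$ pieces of level $r$,

$$
\sum_a\pi_A(a)\,\bar\pi_{\mathcal M}(a)\,\|Q_A\xi_a\|^4\le11\tau,\qquad
\bar\pi_{\mathcal M}=\frac1{|\mathcal M|}\sum_{B\in\mathcal M}\pi_B .\tag{A.4}
$$

**Step 2: the loss at one level.** Call a piece *regular* if at most $r/\gamma$ edges leave it. Each $U_a$ that meets a piece contains an edge leaving it, because $U_a$ is connected and $s>3r^2$. A regular piece thus meets at most $r/\gamma$ of the $U_a$. Apply Lemma 2 with $k=r/\gamma$ to the regular pieces that meet some $U_a$.

Call a good vertex of $U_a$ *exceptional* in any of the following cases.

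- Its piece is not regular. By Lemma 1 there are at most $C\gamma h/r^2$ such pieces, containing at most $C\gamma h$ vertices.
- Its piece belongs to a class with fewer than $N$ members. By (A.1), these classes contain at most $3r^2NK\le3\gamma h$ vertices.
- Its piece belongs to a class $\mathcal M$ with $\bar\pi_{\mathcal M}(a)<\gamma^2/r$. A class contains at most $(19r/\gamma)\cdot3r^2|\mathcal M|\cdot\gamma^2/r$ such vertices. There are at most $h/r^2$ pieces, so the total is at most $57\gamma h$.

If a piece $A$ contains a non-exceptional good vertex, apply (A.4) with $\mathcal M$ equal to its class. Summing over the non-exceptional good vertices of $A$ gives

$$
\sum_j\|Q_A\theta_j\|^4\le|A|\cdot11\tau\cdot r/\gamma^2=11\gamma^2|A| .
$$

By the Cauchy–Schwarz inequality, the corresponding sum of squares is at most $\sqrt{11}\,\gamma|A|$. Each exceptional vertex contributes at most one. Writing $A(j)$ for the piece containing $j$, we obtain

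$$
\sum_{j\text{ good}}\|Q_{A(j)}\theta_j\|^2\le C\gamma h .\tag{A.5}
$$

**Step 3: accuracy of the estimates.** Condition on the past, and suppose that all earlier estimates were accurate. Work in the range of $Q$, replacing $\theta_j$ and the readings by their projections. Let $d$ be the dimension of this range. At the first level, $d\le p\le\nu^2r$. At later levels, $d\le2r\gamma^{-5}$ by (A.2). In both cases (A.1) gives

$$
\chi:=d/(\delta^2r)\le2\gamma^{13}.
$$

By (3), the covariance matrices $\Lambda$ and $\tilde\Lambda$ of two readings at $j$ are at most $I_d/\delta$. The vectorization of $z_j\tilde z_j'$ has covariance matrix $\tilde\Lambda\otimes\theta_j\theta_j'+\theta_j\theta_j'\otimes\Lambda+\tilde\Lambda\otimes\Lambda$. Hence the covariance matrix of the vectorization of $\hat S_B$ is at most

$$
\Omega_B=r^{-2}\big\{\delta^{-1}(I_d\otimes S_B+S_B\otimes I_d)+\delta^{-2}I_d\otimes I_d\big\}.
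$$

Before amplification, the estimator in (b) is the Frobenius inner product of the independent matrices $\hat S_A$ and $\hat S_B$. It is unbiased. Since $S_A$ and $S_B$ have trace and Frobenius norm at most one, its variance is at most

$$
\|\Omega_A\|+\|\Omega_B\|+\operatorname{tr}(\Omega_A\Omega_B)
\le\frac{6}{\delta r^2}+\frac{8d}{\delta^2r^4}+\frac{d^2}{\delta^4r^4}
\le\frac{6/\delta+8\chi+\chi^2}{r^2}\le C\gamma\tau^2 .
$$

For (a) we use the following bound of Tropp (2016). If $W_j$ are independent centered $d\times d$ random matrices and $v_0=\max\{\|\sum\mathrm EW_jW_j'\|,\|\sum\mathrm EW_j'W_j\|\}$, then

$$
\Big(\mathrm E\Big\|\sum_jW_j\Big\|^2\Big)^{1/2}\le C\sqrt{v_0\log(2d)}+C\log(2d)\Big(\mathrm E\max_j\|W_j\|^2\Big)^{1/2}.
$$

Before symmetrization, the error in (a) is such a sum, with $W_j=a_j(z_j\tilde z_j'-\theta_j\theta_j')$, $0\le a_j\le1/(Nr^2)$ and $\sum a_j\le1$. Put

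$$
\phi=\frac{1+p/\delta}{Nr^2}\le\frac{\gamma^{10}}{r^2}.
$$

We have $\mathrm E\|z_j\|^2\le1+p/\delta$ and $\|\mathrm Ez_jz_j'\|\le2$, so $v_0\le2\phi$. By (3) and Minkowski's inequality, $(\mathrm E\|z_j\|^q)^{1/q}\le1+q\sqrt{p/\delta}$. Taking $q=2L$ and bounding the maximum of at most $m$ nonzero terms by their $\ell_q$ norm gives $(\mathrm E\max_j\|W_j\|^2)^{1/2}\le CL^2\phi$. The root mean square error in (a) is therefore at most

$$
C\big(\sqrt{L\phi}+L^3\phi\big)\le C\sqrt\gamma\,\tau .
$$

Symmetrization does not increase it.

For small $c_0$, both root mean square errors are at most $\tau/6$. In step 3 of the procedure, (A.2) with $r=1$ gives $\mathrm E\|P_j(z_j-\theta_j)\|^2\le\gamma^{-5}/\delta\le(\varepsilon/12)^2$. There are at most $Cm^2L^2$ estimates in all. Amplification and a union bound show that all of them are accurate with probability at least $1-\exp(-\lambda L)$.

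**Step 4: conclusion.** The subspaces of the successive pieces containing $j$ are nested. At each level, $Q_{A(j)}$ projects onto the orthogonal complement of the new subspace within the previous one. By the Pythagorean theorem and (A.5),

$$
\sum_{j\text{ good}}\|\theta_j-P_j\theta_j\|^2\le CL\gamma h=Cc_0h .
$$

There are at least $h/24$ good vertices. For small $c_0$, Markov's inequality shows that at least half of them satisfy $\|\theta_j-P_j\theta_j\|\le\varepsilon/2$. Since $\|\hat\theta_j-P_j\theta_j\|\le\varepsilon/2$, the theorem follows. ∎

### A.4 The proof of Theorem 1

Here constants may depend on $\kappa$. There are at most $CJ$ stages and $CJL^2$ rounds, and $\rho\ge c\Delta$ throughout. A round uses at most $C\omega^2L^3+C\omega\delta L^3$ observations per group, so (2) provides enough data. The list never has more than $CJL^3m^2$ elements, and the running time is polynomial.

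Fix $\lambda$ so large that $4\exp(-\lambda L)$ times the number of rounds, counting the final step as a round, is at most $1/m$. In each round we use four events. Each will have conditional failure probability at most $\exp(-\lambda L)$, given that the earlier events hold. We argue on their intersection.

Write

$$
f(j,b)=\frac{|\beta_j-b|_j^2}{\rho^2},\qquad\hat f(j,b)=\frac{\hat v(j,b)-\sigma^2}{\rho^2},
$$

and let $f_j$ and $\hat f_j$ be their minima over $b\in\mathcal L$. The procedure makes the same choices if $\hat v/\rho^2$ is replaced by $\hat f$. By Assumption A2, $f(j,b)$ is constant in $j$ on each cluster.

We prove by induction that $f_j\le1$ for all $j$ at the start of every stage and after the last one. This holds initially because $|\beta_j|_j\le R$. It suffices to show that a stage ends with $\max_jf_j\le1-\alpha/4$ before $\rho$ is changed. Choose $c_1$ so small that $2\eta\le\alpha/8$ and $2\eta i_0\le\alpha/4$.

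**Step 1: residuals.** The residual $y-x'b$ has sub-Gaussian norm at most $C\sqrt{v(j,b)}$. Also $v(j,b)/\rho^2\le C\omega+f(j,b)$. Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Section 2.8) and a union bound give our first event:

$$
|\hat f(j,b)-f(j,b)|\le\eta\{1+f(j,b)\}/3\qquad(j\in V,\ b\in\mathcal L).
$$

It implies

$$
|\hat f-f|\le\eta\ \text{ if }f\le2,\qquad\hat f\ge2-\eta\ \text{ if }f>2,\qquad|\hat f_j-f_j|\le\eta .\tag{A.6}
$$

**Step 2: a suitable set $U$.** For $0\le i\le i_0$, put

$$
t_i=1-\alpha/2+2\eta i,\qquad F_i=\{j\mid f_j>t_i\}.
$$

These sets are unions of clusters and decrease with $i$. They can only shrink during a stage. Suppose that $F_{i_0}$ is nonempty. Since $2^{i_0}>m$, there is an $i\ge1$ with $|F_{i-1}|\le2|F_i|$; fix the least one.

The set $U=\{j\mid\hat f_j>t_i-\eta\}$ is among those tried by the procedure. By (A.6), $F_i\subseteq U\subseteq F_{i-1}$, and hence $|F_i|\ge|U|/2$.

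**Step 3: a suitable family of shifts.** Each shift exceeds $\alpha/8$ with probability $\exp\{-\alpha L/(160c_1)\}$. For small $c_1$, a union bound gives our second event, that no shift exceeds $\alpha/8$. Then $\hat f(j,b_j)\le1+\eta+\alpha/8<2-\eta$, and (A.6) yields

$$
f(j,b_j)\le1+\alpha/4\qquad(j\in V).\tag{A.7}
$$

Fix a cluster and a family of shifts, and consider the values $f(j,b)-\zeta_b$ for the candidates with $f(j,b)\le2$. These values are the same for all $j$ in the cluster. If the smallest is more than $2\eta$ below all the others, then by (A.6) and (A.7) every group of the cluster chooses the same $b_j$.

Condition on the minimizing candidate and on all other shifts. By the memoryless property, the gap is then stochastically at least an exponential variable with mean $20\eta$. It is therefore at most $2\eta$ with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$, the clusters on which $b_j$ is constant cover at least half of $F_i$. Our third event is that this happens for at least one of the $\lceil CL\rceil$ families. Fix the first such family.

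**Step 4: progress in one round.** For this family and the set $U$ of Step 2, the readings have mean

$$
\theta_j=\Sigma_j(\beta_j-b_j)/(2\rho).
$$

Since $\Sigma_j\preceq I_p$, (A.7) gives $\|\theta_j\|\le1$. For a unit vector $u$, the variable $u'x(y-x'b_j)/(2\rho)$ is a product of two sub-Gaussian variables and has sub-exponential norm at most $C\sqrt\omega$. By Bernstein's inequality, the centered average of $n$ such variables has $L_q$ norm at most $Cq\sqrt{\omega/n}$. Thus the readings satisfy (3).

The clusters inside $F_i$ on which $b_j$ is constant cover at least $|F_i|/2\ge|U|/4$ groups, so they satisfy (4). The set $U$ and the family were determined before the readings were taken. Theorem 3 therefore gives our fourth event, that $\|\hat\theta_j-\theta_j\|\le\alpha/8$ for at least $|F_i|/4$ groups of $F_i$. For each of them,

$$
\begin{aligned}
|\beta_j-b_j-2\rho\hat\theta_j|_j
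&\le|(I_p-\Sigma_j)(\beta_j-b_j)|_j+2\rho\|\hat\theta_j-\theta_j\|\\
&\le\rho\{(1-\alpha)(1+\alpha/8)+\alpha/4\}\le\rho(1-\alpha/2).
\end{aligned}
$$

After the list is enlarged, these groups have $f_j\le t_0$ and have left $F_i$.

**Step 5: conclusion.** As long as $F_{i_0}$ is nonempty, each round removes at least a quarter of one of $F_1,\dots,F_{i_0}$. If this continued for all $i_0(\lceil\log_{4/3}m\rceil+1)$ rounds, one of these sets would become empty, and so would its subset $F_{i_0}$. The stage therefore ends with $f_j\le t_{i_0}\le1-\alpha/4$ for all $j$. This completes the induction.

After the last stage, $\rho\le\Delta\sqrt\alpha/10$, and (A.6) gives $f(j,\hat\beta_j)\le2$. Hence

$$
\|\hat\beta_j-\beta_j\|\le\rho\sqrt{2/\alpha}\le\Delta/5\qquad(j\in V).
$$

Thus $\|\hat\beta_k-\hat\beta_\ell\|$ is at most $2\Delta/5$ on $E_\ast$ and at least $3\Delta/5$ on $E\setminus E_\ast$. Therefore $\hat E=E_\ast$. ∎

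### A.5 The proof of Theorem 2

For part 1, fix a unit vector $u$. Arrange blocks of $s$ groups along the path, with coefficients alternating between $u$ and $-u$ and with one extra group between consecutive blocks. Let the last block absorb any remainder. Give each extra group the coefficient $\pm u$, with independent uniform signs. Every resulting configuration is admissible, and $E_\ast$ determines all the signs.

There are at least $m/(s+1)-2$ signs, and each affects only the data of its own group. Given that group's design $X$, the Bayes error for its sign is $\Phi(-\|Xu\|)$, where $\Phi$ is the standard normal distribution function. Since $\|Xu\|^2\le2n_0$ with probability at least $1/2$, the Bayes error is at least

$$
\tfrac12\Phi(-\sqrt{2n_0})\ge\exp(-Cn_0).
$$

If $n_0\le\log(m/s)/(2C)$, independence gives

$$
P_\ast\le\big(1-\sqrt{s/m}\big)^{m/(s+1)-2}\to0 .
$$

For part 2, draw $b\sim N_p(0,I_p/p)$. Give the first $s$ groups the coefficient $b$, the next group $\pm b$ with a uniform sign, the next $s$ groups $-b$, and all remaining groups $0$. The hypothesis implies $p\to\infty$, so the configuration is admissible with probability tending to one. Again $E_\ast$ determines the sign.

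Let $Z$ be the stacked design of the two blocks of $s$ groups. Given the data of all groups except the one with the random sign, $b$ is normal with covariance matrix $M=(pI_p+Z'Z)^{-1}$ and some mean $\hat b$. Moreover,

$$
\mathrm E\|\hat b\|^2=\mathrm E\operatorname{tr}(I_p/p-M)\le\mathrm E\operatorname{tr}(Z'Z)/p^2=2sn_0/p .
$$

Given also the design $X$ of the remaining group, its response has distribution $N_{n_0}(\pm X\hat b,\ I_{n_0}+XMX')$. The Kullback–Leibler divergence between these two distributions is at most $2\|X\hat b\|^2$, whose expectation is at most $4sn_0^2/p\to0$. By Pinsker's inequality, no procedure finds the sign with probability greater than $1/2+o(1)$. ∎
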